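\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Xset}{\mathsf X}
\newcommand{\tp}{\tilde\pi}
\newcommand{\tX}{\tilde X}
\newcommand{\tN}{\tilde N}
\newcommand{\rmd}{\mathrm d}
\newcommand{\tv}{d_{TV}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\es}{\varepsilon^\star}

\title{Instance Optimality of the Importance Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

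\begin{abstract}
The Importance Markov chain turns an instrumental Markov chain into a sample from a target $\pi$ by rejecting or replicating its states. We show that no other way of selecting states does substantially better, on any instance. Suppose that some rule, which may know the kernel and the target and may look ahead, selects from $n$ stationary steps two states whose law is within $\varepsilon$ of $\pi\otimes\pi$ in total variation. Then the Importance Markov chain with geometric replicas, which sees only unnormalized density ratios, produces $m$ states within $O(m\varepsilon)$ of $\pi^{\otimes m}$ from $O(mn\log(1/\varepsilon))$ steps. The constants are universal and the logarithm is necessary. The instrumental chain is only assumed ergodic: no reversibility, aperiodicity, drift or moment condition is used. The same method shows that the sample size of importance sampling along a Markov chain is governed by the time needed to visit sets of non-negligible target mass. It also gives a necessary and sufficient condition for geometric ergodicity of the output in $L^2(\pi)$.
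\end{abstract}

\section{Introduction}

Many Monte Carlo methods simulate from a convenient \textit{instrumental} distribution $\tp$ and correct the result with the ratio $\varrho=\rmd\pi/\rmd\tp$, usually known up to a constant. When the instrumental draws are independent, the cost of this correction is well understood. Chatterjee and Diaconis \cite{CD} found the sample size that importance sampling requires. Block and Polyanskiy \cite{BP} determined how many proposals are needed, in the worst case, to select one approximate draw from $\pi$. Unbounded weights are studied in \cite{DJKW}, and Shin, Pang and Jun \cite{SPJ} recently gave a rule that attains the guarantee of the best tuned rejection sampler without any tuning.

Much less is known when the instrumental draws come from a Markov kernel $Q$. The Importance Markov chain (IMC) of Andral, Douc, Marival and Robert \cite{IMC}, which builds on \cite{SZ,MI}, replaces each state $x$ by a random number of copies with mean $\kappa\varrho(x)$. For this algorithm, and for the related weighted estimators and time-changed processes \cite{VHF,ZR,Zhou}, the available results are limit theorems and convergence bounds under conditions on $Q$ and $\varrho$. They do not say whether the correction makes good use of the trajectory. A rule that knew $Q$ and $\pi$ could ignore the accidental number of visits to each region, and would only need each region to be visited once. One might expect such a rule to succeed much earlier than one that only adds up weights.

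We prove that it does not. Let $\es(n)$ be the smallest total variation error with which \textit{any} rule can select two independent draws from $\pi$ among $n$ stationary steps. For all $N,\ell,m$, an IMC whose parameter $\kappa$ is set by a pilot run uses $O(mN)$ stationary steps and satisfies
\[
\tv\big(\text{law of its $m$ draws},\ \pi^{\otimes m}\big)\le Cm\Big(e^{-c\ell}+\es\big(\lfloor cN/\ell\rfloor\big)\Big),
\]
where $c,C$ are universal (Theorem~\ref{thm:main}). Taking $\ell$ of order $\log(1/\varepsilon)$, the IMC matches the best rule for each pair $(Q,\pi)$, up to a constant factor in the error and a factor $O(\log(1/\varepsilon))$ in the number of steps. No rule based on the weights can avoid that logarithm (Theorem~\ref{thm:lower}).

The closest earlier results for Markov chains concern the case $\pi=\tp$. There, optimal stopping rules, averaged mixing times and hitting times of large sets are equivalent from the worst starting point \cite{ALW,PS,Oli}, and an unknown finite chain can be stopped exactly at stationarity \cite{LW}. Relaxation times, including non-reversible ones, are characterized in \cite{Her,Cha,Xu}. Applied to the output of the IMC, such results count copies rather than instrumental steps, and their worst-case quantities can be made infinite by states of large weight and negligible mass. Our starting point is instead a Poincar\'e-type inequality obtained by counting the crossings of level sets, a count that is unaffected by how long the chain is held at each state. Two further arguments compare the two clocks and upgrade the bounds to total variation, without letting the error $\varepsilon$ accumulate.

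The article proceeds in three steps.
\begin{enumerate}
\item Section~\ref{sec:bench} defines the benchmark $\es$ and derives from it the functional inequality used throughout.
\item Section~\ref{sec:imc} studies the IMC. It contains a mixing bound, the optimality theorem, the matching lower bounds and a characterization of geometric ergodicity.
\item Section~\ref{sec:is} applies the same tools to self-normalized importance sampling along a Markov chain.
\end{enumerate}

\section{Notations}

The space $(\Xset,\mathcal X)$ is standard Borel, and all sets and functions are measurable. We write $[k:\ell]=\{k,\dots,\ell\}$, $\osc(g)=\sup g-\inf g$ and $\tv(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. The norm and inner product of $L^2(\lambda)$ are $\|\cdot\|_\lambda$ and $\langle\cdot,\cdot\rangle_\lambda$. The distribution $\mathrm{Geom}(r)$ gives mass $r^j/(1+r)^{j+1}$ to each integer $j\ge0$. It has mean $r$ and variance $r+r^2$. The letters $c,C$ denote positive universal constants, which may change from line to line.

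The following assumption is in force throughout.
\begin{enumerate}[label=\textsf{(H1)},leftmargin=3em]
\item The probability $\tp$ is invariant for $Q$, the stationary chain is ergodic (possibly periodic), and $\pi$ has a density $\varrho$ with respect to $\tp$.
\end{enumerate}
Under $\PP$, $(\tX_k)_{k\in\mathbb Z}$ is the stationary chain, and $Q^*$ is the kernel of its time reversal. Under $\PP_\xi$ the chain starts from $\tX_0\sim\xi$. Identities between functions hold $\tp$-almost everywhere. Algorithms only have access to $\varrho_U=Z\varrho$, where $Z>0$ is unknown.

\section{The selection benchmark}\label{sec:bench}

\subsection{Formal definition}

A \textit{selection rule} with budget $n$ observes $\tX_0,\dots,\tX_{n-1}$ and returns a list of indices in $[0:n-1]$, possibly at random. It may be designed for the particular pair $(Q,\pi)$, and its computational cost is ignored. Set $\es(0)=1$ and
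\[
\es(n)=\inf\ \tv\big(\PP((\tX_J,\tX_{J'})\in\cdot\,),\ \pi\otimes\pi\big),
\]
where the infimum is over all rules with budget $n$ that return two indices $J,J'$. The function $\es$ is nonincreasing. We ask for two draws because, when $\pi=\tp$, a single draw is free however slowly the chain moves.

A rule is \textit{blind} if it is the same for all instances and depends on the trajectory only through the numbers $\varrho_U(\tX_k)$. Thinning, importance resampling and the IMC are blind.

Let $V_n(A)$ be the event that $\tX_k\in A$ for some $k\in[0:n-1]$, and define
\begin{equation}\label{eq:Delta}
\Delta(n)=\sup_{A,B}\big\{\pi(A)\pi(B)-\PP(V_n(A)\cap V_n(B))\big\}.
\end{equation}
A rule can only select visited states, so $0\le\Delta(n)\le\es(n)$. Moreover, $\Delta(n)$ is the same for $Q$ and $Q^*$.

\subsection{Application to a Poincar\'e inequality}

For disjoint sets $A,B$, the \textit{capacity} (see \cite{GL} for non-reversible chains) is
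\[
\cp(A,B)=\sum_{k\ge1}\PP\big(\tX_0\in B,\ \tX_1,\dots,\tX_{k-1}\notin A\cup B,\ \tX_k\in A\big).
\]
The second part of the next lemma is a stationary form of Doob's upcrossing inequality.

\begin{lemma}\label{lem:cross}
For disjoint $A,B$, we have $\PP(V_n(A)\cap V_n(B))\le2n\,\cp(A,B)$. For bounded $g$ and $a<b$,
\[
(b-a)\,\cp(\{g\ge b\},\{g\le a\})\le\tp\big(\one_{\{g>a\}}|g-Qg|\big).
\]
\end{lemma}

\begin{proof}
We may assume $\tp(A\cup B)>0$. Let $H_k=1$ if the last visit to $A\cup B$ at or before time $k$ is in $A$, and $H_k=0$ if it is in $B$. By stationarity,
\[
\cp(A,B)=\PP(H_0=0,H_1=1)=\PP(H_0=1,H_1=0).
\]
On $V_n(A)\cap V_n(B)$ the sequence $H_0,\dots,H_{n-1}$ is not constant, which gives the first claim.

Now take $A=\{g\ge b\}$, $B=\{g\le a\}$ and $\phi=(g-a)^+$. Stationarity and the Markov property give
\[
\EE[(H_1-H_0)\phi(\tX_1)]=\EE[H_0\,(\phi-Q\phi)(\tX_0)].
\]
If $H_1-H_0=-1$ then $\phi(\tX_1)=0$, and if $H_1-H_0=1$ then $\phi(\tX_1)\ge b-a$. So the left side is at least $(b-a)\cp(A,B)$. On the right side, $H_0=1$ implies $g(\tX_0)>a$, and $\phi-Q\phi\le g-Qg$ on $\{g>a\}$.
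\end{proof}

We now integrate over the levels, as in Maz'ya's capacitary method \cite{Maz}.

\begin{proposition}\label{prop:poincare}
Let $g$ be bounded, and let $g_0$ be $g$ minus one of its medians under $\pi$. For every $n\ge1$ and every convex combination $\lambda$ of $\pi$ and $\tp$,
\[
\lambda(g_0^2)\le108\,n\,\tp\big(|g_0|\,|g-Qg|\big)+3\Delta(n)\,\osc(g)^2 .
\]
\end{proposition}

\begin{proof}
Assume $g=g_0$ and write $\Delta=\Delta(n)$. For $\theta>0$ put
\begin{equation}\label{eq:I}
I(\theta)=\theta^{-1}\,\tp\big(\one_{\{g>\theta\}}|g-Qg|\big).
\end{equation}
Since $\pi(g\le\theta)\ge1/2$, \eqref{eq:Delta} and Lemma~\ref{lem:cross} give $\pi(g\ge2\theta)\le2\Delta+4nI(\theta)$.

By \eqref{eq:Delta} with $B=\Xset$, the first $n$ states miss $\{g<2\theta\}$ with probability at most $\pi(g\ge2\theta)+\Delta$. By Lemma~\ref{lem:cross}, they visit both $\{g\ge3\theta\}$ and $\{g\le2\theta\}$ with probability at most $2nI(\theta)$. If $g(\tX_0)\ge3\theta$, one of these two events occurs. Hence both $\tp(g\ge3\theta)$ and $\pi(g\ge3\theta)$ are at most $3\Delta+6nI(\theta)$. With $s=\sup g$,
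\[
\lambda((g^+)^2)=\int_0^{s/3}18\,\theta\,\lambda(g\ge3\theta)\,\rmd\theta\le3\Delta s^2+108\,n\,\tp(g^+|g-Qg|).
\]
Adding the same bound for $-g$ completes the proof.
\end{proof}

\section{The Importance Markov chain with geometric replicas}\label{sec:imc}

\subsection{The output chain}

Fix $\kappa>0$. Given the trajectory, draw independent $\tN_k\sim\mathrm{Geom}(\kappa\varrho(\tX_k))$. The output $X_1,X_2,\dots$ lists $\tN_0$ copies of $\tX_0$, then $\tN_1$ copies of $\tX_1$, and so on. We set $X_0=\tX_0$. This is Algorithm~1 of \cite{IMC}, with the replication law used in \cite{SZ} for independent proposals. By ergodicity, the output is almost surely infinite from $\tp$-almost every starting point.

Equivalently, at a state $x$ one tosses a coin with success probability
\[
\rho(x)=\frac{\kappa\varrho(x)}{1+\kappa\varrho(x)}.
\]
On success one outputs $x$ and stays, and on failure one moves according to $Q$. The procedure starts afresh after each output, so $(X_j)_{j\ge0}$ is a Markov chain. Its kernel $P_\kappa$ is a resolvent of the type studied by Neveu \cite{Nev}.

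\begin{lemma}\label{lem:res}
Let $f$ be bounded and $g=P_\kappa f$. Then
\begin{equation}\label{eq:res}
g-Qg=\kappa\varrho\,(f-g).
\end{equation}
The kernel $P_\kappa$ is $\pi$-invariant, and its adjoint in $L^2(\pi)$ is the kernel $P_\kappa^*$ built in the same way from $Q^*$. Moreover,
\begin{equation}\label{eq:energy}
\|g\|_\pi^2\le\langle f,g\rangle_\pi,\qquad\|f-g\|_\pi^2\le\Var_\pi(f)-\Var_\pi(g).
\end{equation}
\end{lemma}

\begin{proof}
Conditioning on the first coin gives $g=\rho f+(1-\rho)Qg$, which is \eqref{eq:res}. Integrating against $\tp$ gives $\pi f=\pi g$. For bounded $h$ and $g^*=P^*_\kappa h$,
\[
\kappa\langle f-g,g^*\rangle_\pi=\langle g-Qg,g^*\rangle_{\tp}=\langle g,g^*-Q^*g^*\rangle_{\tp}=\kappa\langle g,h-g^*\rangle_\pi,
\]
so $\langle f,g^*\rangle_\pi=\langle g,h\rangle_\pi$. Finally, $\kappa\langle g,f-g\rangle_\pi=\langle g,g-Qg\rangle_{\tp}\ge0$. This is the first inequality in \eqref{eq:energy}, and the second follows by expanding the square.
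\end{proof}

We also apply this construction to the target $\nu=(\pi+\tp)/2$ with parameter $2\kappa$, so that a state $x$ receives $\mathrm{Geom}(\kappa+\kappa\varrho(x))$ copies. The resulting kernel is denoted $W_\kappa$. Lemma~\ref{lem:res} applies to it, with $\nu$ in place of $\pi$.

\subsection{Mixing}

We compare $\kappa$ with an integer $n\ge1$ through the following assumption.
\begin{enumerate}[label=\textsf{(H2)},leftmargin=3em]
\item $216\,n\kappa\le1$.
\end{enumerate}
In the next two lemmas, $(\lambda,P)$ stands for either $(\pi,P_\kappa)$ or $(\nu,W_\kappa)$. The first is a weak Poincar\'e inequality in the sense of \cite{RW,ALPW}.

\begin{lemma}\label{lem:contr}
Assume \textsf{(H2)}. For $f,h:\Xset\to[0,1]$ and $j\ge0$,
\begin{gather}
\Var_\lambda(Pf)\le\tfrac12\Var_\lambda(f)+3\Delta(n),\qquad\Var_\lambda(P^jf)\le2^{-j-2}+6\Delta(n),\label{eq:contr}\\
\big|\langle h,P^jf-\lambda f\rangle_\lambda\big|\le\alpha_j:=2^{-j/2}+6\Delta(n).\label{eq:alpha}
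\end{gather}
\end{lemma}

\begin{proof}
Let $g=Pf$. Proposition~\ref{prop:poincare}, \eqref{eq:res} and \textsf{(H2)} give $\|g_0\|_\lambda^2\le\|g_0\|_\lambda\|f-g\|_\lambda+3\Delta(n)$. With \eqref{eq:energy}, this implies
\[
\Var_\lambda(g)\le\|g_0\|^2_\lambda\le\|f-g\|_\lambda^2+6\Delta(n)\le\Var_\lambda(f)-\Var_\lambda(g)+6\Delta(n).
\]
Rearranging and iterating gives \eqref{eq:contr}. The same bounds hold for $P^*$, because $\Delta$ is invariant under time reversal. For \eqref{eq:alpha}, apply the Cauchy--Schwarz inequality to the covariance of $(P^*)^ih$ and $P^{j-i}f$, with $i=\lfloor j/2\rfloor$.
\end{proof}

In the following bounds, it is essential that $\Delta(n)$ is not multiplied by the length of the run.

\begin{lemma}\label{lem:visits}
Assume \textsf{(H2)} and let $\lambda(G)\ge s>0$. There are $c_s,C_s>0$, depending only on $s$, such that the stationary chain $(Y_i)$ with kernel $P$ satisfies, for all $k\ge1$,
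\[
\Pr\Big(\sum_{i=0}^{k-1}\one_G(Y_i)\le c_sk\Big)\le C_s\big(e^{-c_sk}+\Delta(n)\big).
\]
\end{lemma}
\begin{proof}See \ref{app:visits}.\end{proof}

Let $M_t=\sum_{k=0}^{t-1}\tN_k$ be the length of the output after $t$ instrumental steps.

\begin{lemma}\label{lem:clock}
There is a universal $a\in(0,1)$ such that, under \textsf{(H2)} and for all $t\ge1$,
\[
\PP\big(M_t\notin[a\kappa t,\kappa t/a]\big)+\PP\Big(\sum_{k=0}^{t-1}\varrho(\tX_k)\notin[at,t/a]\Big)\le C\big(e^{-c\kappa t}+\Delta(n)\big).
\]
\end{lemma}
\begin{proof}See \ref{app:clock}.\end{proof}

Inequality \eqref{eq:alpha} controls the law of $(X_0,X_j)$ on product sets only. To reach total variation we use the full strength of $\es$.

\begin{lemma}\label{lem:overlap}
There is a universal $\delta\in(0,1)$ such that, if \textsf{(H2)} holds and $\es(n)\le\delta$, then
\[
G=\{x:\tv(P_\kappa(x,\cdot),\pi)\le1-\delta\}\quad\text{satisfies}\quad\pi(G)\ge\delta .
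\]
\end{lemma}
\begin{proof}See \ref{app:overlap}.\end{proof}

\begin{theorem}\label{thm:mix}
Assume \textsf{(H1)} and \textsf{(H2)}. For all $j\ge1$,
\[
\beta_\kappa(j):=\int\pi(\rmd x)\,\tv\big(P_\kappa^j(x,\cdot),\pi\big)\le C\big(e^{-cj}+\es(n)\big).
\]
\end{theorem}

\begin{proof}
We may assume $j\ge2$ and $\es(n)\le\delta$. Let $G$ be as in Lemma~\ref{lem:overlap}. For $x\in G$, let $\gamma_x$ be the probability proportional to $P_\kappa(x,\cdot)\wedge\pi$, so that $\delta\gamma_x\le P_\kappa(x,\cdot)\wedge\pi$.

Start from $X_0\sim\pi$ and split the chain as in \cite{Num}. Whenever $X_i\in G$, toss a fresh coin with success probability $\delta$. Draw $X_{i+1}$ from $\gamma_{X_i}$ on success, and from $(P_\kappa(X_i,\cdot)-\delta\gamma_{X_i})/(1-\delta)$ on failure. Let $T$ be the time of the first success and $k=\lfloor j/2\rfloor$. By Lemma~\ref{lem:visits},
\[
\Pr(T\ge k)\le C_\delta\big(e^{-c_\delta k}+\Delta(n)\big)+(1-\delta)^{c_\delta k}.
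\]
On $\{T<k\}$, the law of $X_j$ given $(T,X_0,\dots,X_T)$ is $\gamma_{X_T}P_\kappa^{j-T-1}$. By \eqref{eq:alpha} with $h=\delta\,\rmd\gamma_{X_T}/\rmd\pi$, this law is within $\alpha_k/\delta$ of $\pi$. Hence $\beta_\kappa(j)\le\Pr(T\ge k)+\alpha_k/\delta$, and we conclude with $\Delta\le\es$.
\end{proof}

\subsection{Choice of $\kappa$ and instance optimality}

Neither $n$ nor $Z$ is known to the user. In \cite{IMC}, $\kappa$ is tuned so that the output has about the same length as the input. Algorithm~\ref{algo} instead tunes it so that $N$ instrumental steps yield about $\ell$ copies. It involves the universal constant $C_0=2\lceil a^{-2}\rceil$.

\begin{algorithm}[h]
\caption{IMC with a pilot run}\label{algo}
\begin{algorithmic}[1]
\State \textbf{input:} integers $N,\ell,m\ge1$
\State $S\gets\sum_{k=0}^{N-1}\varrho_U(\tX_k)$
\State Let $\kappa_U\in\{2^i:i\in\mathbb Z\}$ satisfy $\ell\le\kappa_US<2\ell$
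\For{$k\gets N$ to $N+C_0mN-1$}
\State Append $\mathrm{Geom}(\kappa_U\varrho_U(\tX_k))$ copies of $\tX_k$ to the list $X_1,X_2,\dots$
\EndFor
\State Draw $U$ uniformly on $[1:\ell]$
\State \textbf{output:} $(X_{U+\ell},X_{U+2\ell},\dots,X_{U+m\ell})$
\end{algorithmic}
\end{algorithm}

If $S=0$, or if the list has fewer than $(m+1)\ell$ entries, the algorithm returns $m$ copies of $\tX_0$. It is thus a blind rule with the deterministic budget $(C_0m+1)N$.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Assume \textsf{(H1)}, and let $\tX_0\sim\xi$ with $\xi\le\Lambda\tp$. For all $N,\ell,m\ge1$, the law $\mathcal L$ of the output of Algorithm~\ref{algo} satisfies
\[
\tv(\mathcal L,\pi^{\otimes m})\le C\Lambda m\Big(e^{-c\ell}+\es\big(\lfloor cN/\ell\rfloor\big)\Big).
\]
In particular, let $\es(n)\le\varepsilon$ with $\varepsilon\in(0,1/2]$, and take $\ell=\lceil c^{-1}\log(1/\varepsilon)\rceil$. Then the error is at most $2C\Lambda m\varepsilon$ for every $N\ge n\ell/c$.
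\end{theorem}

\begin{proof}
Put $n=\lfloor aN/(432\ell)\rfloor$, which we may assume positive, and $\eta=e^{-c\ell}+\es(n)$. Every $\kappa\le2\ell/(aN)$ satisfies \textsf{(H2)}.

\textit{The pilot run.} Apply Lemma~\ref{lem:clock} with $t=N$ and $\kappa=\ell/N$. Outside an event of probability $C\Lambda\eta$, we have $S/Z\in[aN,N/a]$. In that case the effective parameter $\hat\kappa=Z\kappa_U$ belongs to
\[
\mathcal K=\{Z2^i:i\in\mathbb Z\}\cap[a\ell/N,\ 2\ell/(aN)].
\]
This set is deterministic and has at most $2+2\log_2(1/a)$ elements.

Fix $\kappa\in\mathcal K$ and let $\xi_\kappa=\PP_\xi(\tX_N\in\cdot\,,\hat\kappa=\kappa)$. Then $\xi_\kappa\le\Lambda\tp$. By the Markov property, the rest of the algorithm on $\{\hat\kappa=\kappa\}$ is the IMC with parameter $\kappa$, started from the sub-probability $\xi_\kappa$.

\textit{The budget.} Let $t=\lceil a^{-2}\rceil N$, so that $\ell/a\le\kappa t\le C\ell$ and $C_0mN=2mt$. By Lemma~\ref{lem:clock},
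\[
\PP_{\xi_\kappa}(M_t<\ell)+\PP_{\xi_\kappa}\big(M_{2mt}<(m+1)\ell\big)\le C\Lambda\eta .
\]
At this cost we may let the loop run forever.

\textit{The random index.} For every set $A$,
\[
\PP_{\xi_\kappa}(X_U\in A,\ M_t\ge\ell)\le\frac\Lambda\ell\,\EE\Big[\sum_{k=0}^{t-1}\tN_k\one_A(\tX_k)\Big]=\frac{\Lambda\kappa t}{\ell}\,\pi(A)\le C\Lambda\,\pi(A).
\]
The law of $X_U$ is therefore $\zeta+\zeta'$, where $\zeta\le C\Lambda\pi$ and $\zeta'$ has mass at most $C\Lambda\eta$. Since $U$ is independent of the chain, $(X_{U+j})_{j\ge0}$ is Markov with kernel $P_\kappa$.

\textit{The output.} The triangle inequality and induction on $m$ give
\[
\int\pi(\rmd x)\,\tv\big(\PP_x((X_\ell,\dots,X_{m\ell})\in\cdot\,),\pi^{\otimes m}\big)\le m\beta_\kappa(\ell).
\]
By Theorem~\ref{thm:mix}, for every $E\subset\Xset^m$,
\[
\big|\PP_\xi(\text{output}\in E,\ \hat\kappa=\kappa)-\PP_\xi(\hat\kappa=\kappa)\,\pi^{\otimes m}(E)\big|\le C\Lambda m\eta .
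\]
Summing over $\kappa\in\mathcal K$ completes the proof.
\end{proof}

The starting law is only required to be warm with respect to $\tp$, not $\pi$. If the competing rule works from every starting point, even this requirement can be dropped.

\begin{corollary}
Suppose that a rule with budget $n$ selects one state whose law is within $\varepsilon\in(0,1/4]$ of $\pi$ under $\PP_x$, for every $x$. Take $\ell$ as in Theorem~\ref{thm:main}, $N\ge Cn\ell$ and $t=\lfloor N/\ell\rfloor$. Discard a number of steps equal to the sum of $\ell$ independent uniform variables on $[0:t-1]$, then run Algorithm~\ref{algo}. From any initial law, the output is within $Cm\varepsilon$ of $\pi^{\otimes m}$.
\end{corollary}

\begin{proof}
Applying the rule to two consecutive blocks shows that $\es(2n)\le2\varepsilon$. Let $\bar Q=t^{-1}\sum_{k=0}^{t-1}Q^k$, $f:\Xset\to[0,1]$ and $g=\bar Qf$, so that $|g-Qg|\le1/t$ everywhere. From any point, each of $\{g_0\le0\}$ and $\{g_0\ge0\}$ is visited within $n$ steps with probability at least $1/4$, hence in mean time at most $4n$. Optional stopping gives $\osc(g)\le8n/t\le1/2$. Thus $\tv(\xi\bar Q^\ell,\tp)\le2^{-\ell}$ for all $\xi$, and Theorem~\ref{thm:main} with $\Lambda=1$ gives the result.
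\end{proof}

\begin{remark}
On a finite space, $\es(n)$ is at most the probability that some state is still unvisited, whatever the target. For the simple random walk on a cycle of length $L$, at fixed accuracy, the IMC therefore samples every target in $O(L^2)$ steps per draw. Thinning to independence and then using rejection sampling takes order $L^3$ steps when $\pi$ sits on a few points.
\end{remark}

\begin{remark}
The choice of a small $\kappa$ matters. Take the rotation $x\mapsto x+1$ of $\mathbb Z/L\mathbb Z$ and $\pi=\tp$, so that $\es(L)=0$. With $\kappa=1$, the output is a random walk with drift and needs order $L^2$ instrumental steps to mix. With $\kappa=1$ and the minimum-variance replication law of \cite{IMC}, it never mixes. With $\kappa=1/(216L)$ and geometric replicas, order $L$ steps suffice.
\end{remark}

\subsection{Lower bounds}

Theorem~\ref{thm:main} loses a logarithm and takes the accuracy as an input, through $\ell$. Both features are unavoidable.

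\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\roman*)]
\item For every integer $L\ge2$ and every blind rule with budget $N$, there is an instance with $\es(2L)=0$ on which the law of the first selected state is at distance at least $ce^{-CN/L}$ from $\pi$.
\item There are no constants $c',C'>0$ and blind rules, one for each budget $N$, that select a pair within $C'\inf_{n\ge1}\{e^{-c'N/n}+\es(n)\}$ of $\pi\otimes\pi$ on every instance.
\end{enumerate}
\end{theorem}
\begin{proof}See \ref{app:lower}.\end{proof}

By (i) and Theorem~\ref{thm:main}, for $n\ge4$ and small $\varepsilon$, the budget that a blind rule needs to reach error $\varepsilon$ on all instances with $\es(n)=0$ is of order exactly $n\log(1/\varepsilon)$. Part (ii) shows that the analogue of the parameter-free guarantee of \cite{SPJ} fails for Markov chains.

\subsection{Geometric ergodicity}

Let $K\in[0,\infty]$ be the smallest constant such that
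\[
\pi(A)\le K\,\cp(A,B)\qquad\text{for all disjoint $A,B$ with $\pi(B)\ge1/2$}.
\]
The target enters only through the masses, and the instrumental kernel only through the capacities. Define the worst-case variance of the stationary output by
\[
\mathcal V_\kappa=\sup\Big\{\frac1j\,\EE_\pi\Big[\Big(\sum_{i=0}^{j-1}f(X_i)\Big)^2\Big]:\ j\ge1,\ \pi f=0,\ \pi f^2=1\Big\}.
\]

\begin{theorem}\label{thm:gap}
Assume \textsf{(H1)} and that $\pi$ is not a point mass. For every $\kappa>0$,
\[
\tfrac1{33}(1+\kappa K)\le\mathcal V_\kappa\le4+32\kappa K .
\]
The operator norms of $P_\kappa^j$ on the centered functions of $L^2(\pi)$ decay geometrically if and only if $K<\infty$. In that case,
\[
\Var_\pi(P_\kappa f)\le\frac{(8\kappa K)^2}{1+(8\kappa K)^2}\,\Var_\pi(f),\qquad f\in L^2(\pi).
\]
\end{theorem}
\begin{proof}See \ref{app:gap}.\end{proof}

\begin{remark}
For reversible kernels, criteria of this type are classical \cite{Maz}. Without reversibility, the worst-case variance is related to a singular value of the generator in \cite{Cha,Xu}, and Hermon \cite{Her} gives a related hitting-time characterization for finite chains.
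\end{remark}

\section{The sample size of Markov chain importance sampling}\label{sec:is}

Consider the self-normalized estimator
\[
\hat I_N(f)=\frac{\sum_{k=0}^{N-1}\varrho_U(\tX_k)f(\tX_k)}{\sum_{k=0}^{N-1}\varrho_U(\tX_k)},
\]
with $0/0=0$. The quantity
\[
u(n)=\sup_A\ \pi(A)\,\PP(V_n(A)^c)
\]
is small exactly when each set of non-negligible target mass is likely to be visited within $n$ steps.

\begin{theorem}\label{thm:is}
Assume \textsf{(H1)}. For all $n,N\ge1$ and $f:\Xset\to[0,1]$,
\[
\EE\big[(\hat I_N(f)-\pi f)^2\big]\le C\Big(\frac nN+u(n)\Big).
\]
Conversely, let $T$ be any estimator computed from $(\tX_k,f(\tX_k))_{k\in[0:n-1]}$ with full knowledge of $Q$ and $\pi$. Then $\sup_f\EE|T-\pi f|\ge u(n)/2$, where the supremum is over $f:\Xset\to[0,1]$.
\end{theorem}
\begin{proof}See \ref{app:is}.\end{proof}

\begin{remark}
Along any sequence of instances, if some estimator is uniformly consistent with $n$ steps, then $\hat I_N$ is uniformly consistent as soon as $N/n\to\infty$. This is a counterpart of \cite{CD} for arbitrary Markov chains. Unlike Theorem~\ref{thm:main}, it loses a power of the accuracy.
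\end{remark}

\section{Conclusion}

For a given instrumental chain, rejection and replication extract independent draws almost as quickly as any selection procedure can. The choice of an instrumental distribution, tempered or otherwise, can therefore be judged by what its trajectory visits. There is no separate condition to check on the variance of the weights or on the mixing time.

The results have limits. The constants have not been optimized and are too large to guide a simulation. The algorithm does not certify that its budget is sufficient. For independent proposals, the bound of \cite{SPJ} is sharper. Finally, the comparison is with procedures that use the same kernel $Q$, and it does not say how to construct a good one.

\appendix

\section{Postponed proofs}

\subsection{Proof of Lemma~\ref{lem:visits}}\label{app:visits}

We first remove the sets that are hard to leave, as in expander decompositions \cite{KVV}, and then use Cheeger's argument \cite{LS}. Write $\Delta=\Delta(n)$ and $\partial A=\Pr(Y_0\in A,Y_1\notin A)$. For $A\subset G^c$, the variance $v=\Var_\lambda(\one_A)$ is at least $s\lambda(A)$. By \eqref{eq:contr},
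\begin{equation}\label{eq:boundary}
\partial A=v-\mathrm{Cov}_\lambda(\one_A,P\one_A)\ge v-\tfrac12\big(v+\Var_\lambda(P\one_A)\big)\ge\tfrac s4\lambda(A)-\tfrac32\Delta .
\end{equation}
Take a maximal family of disjoint sets $A\subset G^c$ with $\partial A<s\lambda(A)/8$. These sets have positive measure, so the family is countable. By subadditivity of $\partial$, its union $D$ satisfies $\partial D\le s\lambda(D)/8$. Then \eqref{eq:boundary} gives $\lambda(D)\le12\Delta/s$.

By maximality, $\partial A\ge s\lambda(A)/8$ for every subset $A$ of $F=(G\cup D)^c$. For bounded $f$ vanishing outside $F$, it follows that
\[
\frac s8\|f\|_\lambda^2\le\int_0^\infty\partial\{f^2>t\}\,\rmd t=\frac12\,\mathrm E\big|f^2(Y_0)-f^2(Y_1)\big|\le\|f\|_\lambda\sqrt{2\langle f,f-Pf\rangle_\lambda}.
\]
With \eqref{eq:energy}, this gives $\|Pf\|_\lambda^2\le\langle f,Pf\rangle_\lambda\le r^2\|f\|_\lambda^2$, where $r^2=1-s^2/128$. So the operator $f\mapsto P(\one_Ff)$ has norm at most $r$, while $P$ has norm at most one. Composing these operators shows that, for every finite set $I$ of times,
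\[
\Pr(Y_i\in F\text{ for all }i\in I)\le r^{|I|}.
\]

Choose $c_s$ so small that $\sum_{i\le2c_sk}\binom ki\,r^{(1-2c_s)k}\le e^{-c_sk}$ for all $k$, which is possible by the entropy bound on binomial sums. By a union bound, the probability that at most $2c_sk$ of the first $k$ states lie outside $F$ is at most $e^{-c_sk}$. By Markov's inequality, the probability that more than $c_sk$ of them lie in $D$ is at most $12\Delta/(sc_s)$. Outside these two events, more than $c_sk$ of them lie in $G$. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}\label{app:clock}

We may assume $\kappa t\ge1$. Give each $\tX_k$, $k\ge0$, a $\mathrm{Geom}(\kappa+\kappa\varrho(\tX_k))$ number of copies. The resulting list $Y_0,Y_1,\dots$ is a Markov chain with kernel $W_\kappa$ and initial law $\tp W_\kappa\le2\nu$.

Independently, colour each copy of a state $x$ red with probability $p(x)=\varrho(x)/(1+\varrho(x))$, and blue otherwise. Thinning $\mathrm{Geom}(r)$ with probability $p$ gives $\mathrm{Geom}(pr)$. We may therefore take $\tN_k$ to be the number of red copies of $\tX_k$. The numbers of blue copies are i.i.d.\ $\mathrm{Geom}(\kappa)$. Since $\kappa\le1$, Chernoff's bound shows that the number $B_t$ of blue copies of $\tX_0,\dots,\tX_{t-1}$ lies in $[\kappa t/2,2\kappa t]$ with probability at least $1-2e^{-c\kappa t}$.

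Since $\nu(p)=1/2$, both $\{p\ge1/4\}$ and $\{p\le3/4\}$ have $\nu$-measure at least $1/3$. Apply Lemma~\ref{lem:visits} to these sets, and then Chernoff's bound to the colours. We obtain a universal $b\in(0,1)$ such that, for each $k$, with probability at least $1-C(e^{-ck}+\Delta(n))$, each colour appears at least $bk$ times among the first $k$ copies.

Use this with $k_1=\lceil\kappa t/2\rceil$ and $k_2=\lceil3\kappa t/b\rceil$, and work on the intersection of the good events. As $B_t\ge k_1$, the first $k_1$ copies are produced before time $t$, so $M_t\ge bk_1$. The first $k_2$ copies include more than $B_t$ blue ones, so they are not all produced before time $t$, and $M_t<k_2$. Hence
\begin{equation}\label{eq:count}
\PP\big(M_t\notin[b\kappa t/2,\ 4\kappa t/b]\big)\le C\big(e^{-c\kappa t}+\Delta(n)\big).
\end{equation}

Given the trajectory, $M_t$ has mean $\sigma=\kappa\sum_{k=0}^{t-1}\varrho(\tX_k)$ and variance at most $\sigma+\sigma^2$. By Markov's inequality, $M_t\le2\sigma$ with conditional probability at least $1/2$. If $\sigma\ge1$, the Paley--Zygmund inequality gives $M_t>\sigma/2$ with conditional probability at least $1/12$. Thus $\PP(\sigma\notin[b\kappa t/4,8\kappa t/b])$ is at most $12$ times the probability in \eqref{eq:count}. The lemma follows with $a=b/8$. \qed

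\subsection{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

Suppose that $\pi(G)<\delta$, where $\delta<1/18$ is chosen below. We construct a set of small $\pi\otimes\pi$-measure which, with probability at least $1/2$, contains \textit{every} pair of visited states.

Since $\mathcal X$ is countably generated, $P_\kappa(x,\cdot)$ and $\pi$ have jointly measurable densities with respect to their sum. So for $x\notin G$ there are sets $E_x$, jointly measurable in $x$, with $P_\kappa(x,E_x)>1-\delta$ and $\pi(E_x)<\delta$. Put
\[
D_x=\{y:P_\kappa(y,E_x)\ge1/2\}\ \text{ for }x\notin G,\qquad D_x=\emptyset\ \text{ for }x\in G.
\]
By invariance of $\pi$ and Markov's inequality, $\pi(D_x)\le2\delta$ for all $x$.

Draw $\tN_k$ for all $k\in\mathbb Z$. Let $T_j=\max\{i<j:\tN_i\ge1\}$, which is almost surely finite, and $Y_j=\tX_{T_j}$. Define
\[
\mathcal E=\{\tX_{j'}\notin D_{Y_j}\text{ for some }0\le j\le j'<n\}.
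\]

\textit{Step 1: $\PP(\mathcal E)\le1/4$.} Let $\mathcal E_i$ be the event that $\tN_i\ge1$ and that, for some $k>i$, we have $\tN_{i+1}=\dots=\tN_{k-1}=0$ and $\tX_k\notin D_{\tX_i}$. Let $q(x)$ be the probability of the second condition given $\tX_i=x$. Since $\rho=\kappa\varrho(1-\rho)$,
\[
\PP(\mathcal E_i)=\tp(\rho q)=\kappa\,\pi\big((1-\rho)q\big).
\]
Now $(1-\rho(x))q(x)$ is the probability that the procedure started at $x$ moves to a point outside $D_x$ before producing any output. If $x\notin G$, the first output from such a point misses $E_x$ with probability at least $1/2$. The strong Markov property then gives
\[
(1-\rho(x))q(x)\le2\big(1-P_\kappa(x,E_x)\big)\le2\delta,\qquad x\notin G.
\]
As $\pi(G)<\delta$, we obtain $\PP(\mathcal E_i)\le3\kappa\delta$.

If $M_n=0$, then $Y_j=Y_0$ for all $j\in[0:n-1]$, and $\mathcal E$ implies $\mathcal E_{T_0}$. Also $\PP(M_n\ge1)\le\kappa n$ and $\PP(T_0<-t)=\PP(M_t=0)$. Take $t=\lceil L/\kappa\rceil$. By Lemma~\ref{lem:clock} and $\Delta(n)\le\delta$,
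\[
\PP(\mathcal E)\le\kappa n+\PP(M_t=0)+3\kappa t\delta\le\tfrac1{216}+C(e^{-cL}+\delta)+3(L+1)\delta .
\]
Choosing first $L$ large and then $\delta$ small, both universal, makes this at most $1/4$.

\textit{Step 2: the set of pairs.} Let $\Gamma(x,\cdot)$ be the conditional law of $Y_0$ given $\tX_0=x$, and let
\[
F=\Big\{(x,y):\int\Gamma(x,\rmd z)\one_{D_z}(y)>\tfrac12\Big\}.
\]
By Markov's inequality and Fubini's theorem, $(\pi\otimes\pi)(F)\le4\delta$.

Let $\mathcal G_j=\sigma(\tX_i:i\ge j)$. The variable $Y_j$ is a function of $(\tX_i,\tN_i)_{i<j}$. By the Markov property and stationarity, its law given $\mathcal G_j$ is $\Gamma(\tX_j,\cdot)$. Consequently, for $0\le j\le j'<n$, on the event $(\tX_j,\tX_{j'})\notin F$ we have
\[
\PP(\mathcal E\mid\mathcal G_j)\ge\PP(\tX_{j'}\notin D_{Y_j}\mid\mathcal G_j)\ge\tfrac12 .
\]
By Doob's maximal inequality for the reverse martingale $\PP(\mathcal E\mid\mathcal G_j)$, such a pair $j\le j'$ exists with probability at most $2\PP(\mathcal E)\le1/2$.

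So any selected pair lies in $F$ or its transpose with probability at least $1/2$. This gives $\es(n)\ge1/2-8\delta>\delta$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

(i) Let the $\tX_k$ be i.i.d.\ Bernoulli with parameter $p\in[0,1]$, and let $\varrho_U(0)=1$, $\varrho_U(1)=L$. Then
\[
\pi(1)=\frac{Lp}{1+(L-1)p}\ge p^L,\qquad\pi(0)=\frac{1-p}{1+(L-1)p}\ge(1-p)^L .
\]
A block of $L$ states consists only of ones with probability $p^L$, and only of zeros with probability $(1-p)^L$. Otherwise either value can be selected. A rule that knows $p$ can thus select an exact draw from each block, so $\es(2L)=0$.

A blind rule selects the value $1$ with probability $q(p)=\sum_kb_k\binom Nkp^k(1-p)^{N-k}$, where the $b_k\in[0,1]$ do not depend on $p$. Let $\varepsilon=\max_p|q(p)-\pi(1)|$ and consider the polynomial
\[
F(z)=(1+z)\,q\Big(\frac z{L-1}\Big)-\frac{Lz}{L-1}.
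\]
We have $F(-1)\ge1$, and $|F|\le2\varepsilon$ on $[0,1]$. For complex $p$, $|q(p)|\le(1+2|p|)^N$, so $|F|\le7e^{8N/L}$ on $\{|z|\le2\}$.

Let $\omega\in(0,1)$ be the harmonic measure of $[0,1]$, seen from $-1$, in $\{|z|<2\}\setminus[0,1]$. Since $\log|F|$ is subharmonic, the two-constants theorem \cite[Section 4.3]{Ran} gives
\[
1\le|F(-1)|\le(2\varepsilon)^\omega\big(7e^{8N/L}\big)^{1-\omega}.
\]
As $\omega$ is universal, this proves (i).

(ii) Take the rotation of $\mathbb Z/n\mathbb Z$, $n\ge2$, with $\pi=\tp$ uniform and $\varrho_U=1$. Then $\es(n)=0$. For a blind rule with budget $N$, the law of $D_N=J'-J$ does not depend on $n$, and $\tX_{J'}-\tX_J=D_N$ modulo $n$. Let $\chi$ be the standard character of $\mathbb R/\mathbb Z$. The supposed guarantee gives
\[
|\EE\chi(D_N/n)|\le2C'e^{-c'N/n}\qquad\text{for all }n\ge2.
\]
Along a subsequence, $D_N/N$ converges in law to some $D$ with values in $[-1,1]$. Taking $n=\lfloor N/t\rfloor$ for $t>0$, and using complex conjugation, we get $|\EE\chi(tD)|\le2C'e^{-c'|t|}$ for all $t\ne0$. By Fourier inversion, $D$ has a density that is real analytic on $\mathbb R$. This is impossible for a compactly supported law. \qed

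\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Write $P=P_\kappa$ and $\|\cdot\|=\|\cdot\|_\pi$.

\textit{Upper bounds.} Suppose $K<\infty$. For bounded $g$ with median zero, Lemma~\ref{lem:cross} gives $\pi(g\ge2\theta)\le KI(\theta)$, with $I$ as in \eqref{eq:I}. Integrating against $8\theta\,\rmd\theta$, and doing the same for $-g$, we find that every bounded $g$ satisfies
\[
\pi(g_0^2)\le8K\,\tp(|g_0||g-Qg|).
\]
Take $g=Pf$ with $\pi f=0$. By \eqref{eq:res}, $\|Pf\|\le8\kappa K\|f-Pf\|$. This extends by density to all centered $f\in L^2(\pi)$, and with \eqref{eq:energy} it gives the stated contraction.

In particular $I-P$ is invertible on centered functions, and the same inequality bounds the norm of its inverse by $1+8\kappa K$. For centered $f$ and $h=(I-P)^{-1}f$, as in \cite{Cha},
\[
\EE_\pi\Big[\Big(\sum_{i=0}^{j-1}f(X_i)\Big)^2\Big]\le2\sum_{i=1}^j\langle f,h-P^ih\rangle_\pi\le4j(1+8\kappa K)\|f\|^2 .
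\]

\textit{Lower bound.} Suppose $\mathcal V_\kappa<\infty$, and let $A,B$ be disjoint with $\pi(B)\ge1/2$. Let $h(x)$ be the probability that the instrumental chain started at $x$ enters $A$ before $B$, time zero included. Then $h-Qh$ is nonnegative on $A$, equals $-Qh$ on $B$, and vanishes elsewhere. It has mean zero under $\tp$, so
\[
\tp|h-Qh|=2\tp(\one_BQh)=2\cp(A,B).
\]
By \eqref{eq:res}, $d=h-Ph$ satisfies $(1+\kappa\varrho)d=Qd+h-Qh$. Taking absolute values and integrating gives $\kappa\,\pi|d|\le2\cp(A,B)$. Hence $h_j=j^{-1}\sum_{i=0}^{j-1}P^ih$ satisfies
\[
\|h-h_j\|^2\le\pi|h-h_j|\le(j-1)\cp(A,B)/\kappa .
\]
For $j=\lceil4\mathcal V_\kappa\rceil$, Jensen's inequality gives $\Var_\pi(h_j)\le\Var_\pi(h)/4$. Therefore
\[
\tfrac12\pi(A)\le\pi(A)\pi(B)\le\Var_\pi(h)\le4\|h-h_j\|^2\le16\,\mathcal V_\kappa\,\cp(A,B)/\kappa .
\]
Thus $\kappa K\le32\mathcal V_\kappa$, and the lower bound follows because $\mathcal V_\kappa\ge1$. Finally, geometric decay of the norms of $P^j$ implies $\mathcal V_\kappa<\infty$, hence $K<\infty$. \qed

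\subsection{Proof of Theorem~\ref{thm:is}}\label{app:is}

For the lower bound, note that the functions $0$ and $\one_A$ produce the same data on $V_n(A)^c$. The sum of the two mean absolute errors is therefore at least $\pi(A)\PP(V_n(A)^c)$.

For the upper bound, the expression inside the supremum in \eqref{eq:Delta} is at most
\[
\pi(A)\pi(B)\big(\PP(V_n(A)^c)+\PP(V_n(B)^c)\big).
\]
So $\Delta(n)\le2u(n)$, and it suffices to bound the error by $C\eta$, where $\eta=n/N+\Delta(n)$. We may assume $\eta<1$.

We solve the Poisson equation approximately. Let $\kappa=1/(216n)$, $J=\lceil2\log_2(1/\eta)\rceil$ and
\[
\phi=\frac{\varrho f-\pi f}{1+\varrho},\qquad H=\frac1\kappa\sum_{j=1}^JW_\kappa^j\phi,\qquad r=(1+\varrho)W_\kappa^J\phi .
\]
Then $|\phi|\le1$ and $\nu\phi=0$. Summing \eqref{eq:res} for $W_\kappa$ gives
\[
H-QH=(1+\varrho)(\phi-W_\kappa^J\phi)=\varrho f-\pi f-r .
\]
Lemma~\ref{lem:contr}, applied to $(1+\phi)/2$, gives
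\[
\tp|r|=2\nu|W_\kappa^J\phi|\le C\alpha_J\le C\eta,\qquad\|H\|_\nu\le Cn(1+J\sqrt\eta)\le Cn .
\]
Next,
\[
\sum_{k=0}^{N-1}(H-QH)(\tX_k)=H(\tX_0)-H(\tX_N)+\sum_{k=1}^N\big(H(\tX_k)-QH(\tX_{k-1})\big).
\]
The last sum is a martingale, whose increments have variance
\[
\tp\big(H^2-(QH)^2\big)\le2\tp\big(H(H-QH)\big)\le8\|H\|_\nu\le Cn .
\]
Since $\tp\le2\nu$ and $n\le N$, the whole expression has second moment at most $CnN$.

Put $R_N(f)=N^{-1}\sum_{k=0}^{N-1}(\varrho f)(\tX_k)-\pi f$. From $1\wedge(x+y)^2\le2x^2+2|y|$ we obtain
\[
\EE[1\wedge R_N(f)^2]\le Cn/N+2\tp|r|\le C\eta .
\]
The same bound holds for the constant function $1$. The theorem follows because $\hat I_N(f)\in[0,1]$ and $\hat I_N(f)-\pi f=R_N(f)-\hat I_N(f)R_N(1)$. \qed

\end{document}
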